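# Nested Enclosures for Ordinary Differential Equations: a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval bounds used by Papamichail and Adjiman [J. Glob. Optim. **33**, 83–107] for ordinary differential equations are nested: a smaller initial set gives a smaller enclosure. They also suffer from the wrapping effect. This paper asks which other shapes can be propagated in a nested way. In dimension $m\geqslant2$, the affine images of a convex body carry continuous nested enclosures of every twice continuously differentiable system, locally in time and space, if and only if the body is an ellipsoid. For every other shape, and for polytopes with a bounded number of vertices, there is a topological obstruction. If the flow maps some segment to a set that lies in no hyperplane, then every continuous method that is nested for all pairs of initial sets has a first-order error. For parallelepipeds, the worst-case wrapping factor of such a method is at least $m/2$. When a Hadamard matrix of order $m$ exists it is at least $m$, which boxes attain. For ellipsoids, an explicit nested bounding system is given. It yields second-order convex relaxations that improve under branching.

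**Key words:** Deterministic global optimization, ordinary differential equations, bound improvement, wrapping effect, ellipsoids

## 1. Introduction

Spatial branch and bound (BB) algorithms for problems with ordinary differential equations (ODEs) need an enclosure of the states at every node. One class of methods uses differential inequalities to propagate a box (Müller, 1927; Harrison, 1977). Papamichail and Adjiman (2002) based a global optimization algorithm on such bounds. They later showed that the bounds are nested under partitioning, and deduced that the lower bound at a node is at least that of its parent (Papamichail and Adjiman, 2005, Theorems 4.1 and 4.2). Differential inequalities have since been used for convex relaxations (Scott and Barton, 2013; Schaber et al., 2019) and for polyhedra with fixed normals (Harwood and Barton, 2016). However, sets with fixed normals cannot turn with the flow. The resulting overestimation is the wrapping effect (Moore, 1966).

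A second class of methods uses a family of sets that is invariant under affine maps. Lohner (1987) used parallelepipeds and Kühn (1998) used zonotopes. Ellipsoids were used by Neumaier (1993), Chernousko (1994) and Kurzhanski and Vályi (1997). Houska et al. (2012) and Villanueva et al. (2015) derived ellipsoidal bounding ODEs for nonlinear systems, and Houska et al. (2015) analyzed general affine set parameterizations. These methods adapt the enclosure to the current set, so enclosures of nested sets need not be nested. The closest monotonicity result appears to be that of Harapanahalli and Coogan (2025, Remark 5), which compares sets with the same centre and the same shape parameters. Branching, however, moves the centre.

The question studied here is whether any method of the second class can have the nesting property of the first. Among the affine images of a single convex body in $\Re^m$, $m\geqslant 2$, this turns out to be possible for all smooth systems exactly when the body is an ellipsoid. For the other shapes, and for polytopes with a bounded number of vertices, nesting forces a first-order error, much as monotonicity does for linear difference schemes (Godunov, 1959). For parallelepipeds, the best nested method has exactly the worst-case wrapping factor of boxes whenever a Hadamard matrix of order $m$ exists.

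These negative results have three assumptions. The method depends continuously on the initial set, it is nested for all pairs of sets in the family, and the flow bends some segment out of every hyperplane. The size of the nonlinearity plays no role. The positive result uses a bounding ODE of known form. What is new there is a condition on its coefficients under which ellipsoids with different centres and shapes remain nested.

Section 2 contains the definitions. The obstruction is derived in Section 3 and quantified for parallelepipeds in Section 4. Nested ellipsoidal enclosures are constructed in Section 5 and applied to the BB algorithm in Section 6. The characterization follows in Section 7.

## 2. Problem statement

Throughout, $m\geqslant2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, $B$ is the closed unit ball and $d_H$ is the Hausdorff distance. A *body* is a compact convex subset of $\Re^m$ with nonempty interior. Continuity of maps between bodies refers to $d_H$.

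The system studied is
$$\dot z=g(t,z),\qquad t\in\mathcal I=[t_0,t_f],\quad z\in\Re^m, \tag{1}$$
where $g$ and its first and second derivatives in $z$ are continuous. The map that sends $z(t_0)$ to $z(t)$ is denoted by $\Phi_t$.

DEFINITION 2.1. A *class* $\mathcal F$ is a nonempty set of bodies which is invariant under affine maps of positive determinant and contains every body that is a limit of its members. The *shape* of a body $K_0$ is the class $\{c+SK_0:\ c\in\Re^m,\ \det S>0\}$.

If $c_k+S_kK_0$ converges to a body, then $(c_k,S_k)$ is bounded and $\det S_k$ has a positive limit. Hence a shape is a class, and the map $(c,S)\mapsto c+SK_0$ is proper. Other classes are the polytopes with at most a given number of vertices and the zonotopes with at most a given number of generators.

Let $c_K$ and $\Sigma_K$ be the mean and the covariance matrix of the uniform distribution on $K$, and let
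$$N(K)=\Sigma_K^{-1/2}(K-c_K),\qquad X=\{K\in\mathcal F:\ c_K=0,\ \Sigma_K=I\}.$$
The map $N$ is a continuous retraction of $\mathcal F$ onto $X$. Every $K\in X$ satisfies $B\subseteq K\subseteq(m+1)B$ (Kannan et al., 1995), so $X$ is compact. It is also invariant under $SO(m)$. A similar normalization is used by Antonyan and Jonard-Pérez (2013) to study the space of all bodies.

DEFINITION 2.2. Let $D\subseteq\Re^m$ be nonempty, open and convex, and let $\mathcal F_D=\{K\in\mathcal F:K\subset D\}$. Let $\Phi:D\to\Re^m$ be continuously differentiable with $\det\Phi'>0$. An *enclosure map* for $\Phi$ is a continuous map $E:\mathcal F_D\to\mathcal F$ such that $\Phi(K)\subseteq E(K)$. It is *nested* if $K\subseteq K'$ implies $E(K)\subseteq E(K')$. It is *wrapping-free at* $z\in D$ if
$$\operatorname{err}(z,\varepsilon):=\max_{K\in X}d_H\big(E(z+\varepsilon K),\Phi(z+\varepsilon K)\big)=o(\varepsilon)\qquad\text{as }\varepsilon\to0.$$

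The last requirement is weak, since it concerns only small, well-proportioned sets around one point.

DEFINITION 2.3. A *nested bounding flow* for (1) on $[t_0,t_1]\times D$, where $t_1>t_0$, is a continuous map $(t,K)\mapsto E_t(K)$ on $[t_0,t_1]\times\mathcal F_D$ such that $E_{t_0}(K)=K$ and each $E_t$ is a nested enclosure map for $\Phi_t$.

*Remark 2.1.* Suppose that $c+SK_0$ is propagated by an ODE for $(c,S)$ whose right-hand side is continuous, and locally Lipschitz in $(c,S)$, on $\det S>0$. Suppose that its solutions are valid enclosures and preserve inclusions while they exist. Then it defines a nested bounding flow.

To see this, let $D$ be the interior of one initial set, whose solution exists on $[t_0,t_1]$. The solution starting from $K\subset D$ lies between $\Phi_t(K)$ and that solution. It therefore stays in a compact set of coefficients and exists on $[t_0,t_1]$. By nesting, it does not depend on the representation of $K$. Continuity in $K$ follows from properness.

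DEFINITION 2.4. The map $\Phi$ is *bending* if the image of some closed segment in $D$ is contained in no hyperplane.

In the plane, this only means that some segment is not mapped into a line. In any dimension, the flow of
$$\dot z_1=0,\qquad \dot z_k=z_1^k,\quad k=2,\ldots,m, \tag{2}$$
is bending on every $D$ for every $t>t_0$, as is seen from a segment parallel to the first axis. System (2) has one parameter, $z_1$, and $m-1$ states.

## 3. Obstruction to nested enclosures

This section shows that a nested enclosure map must forget the orientation of its argument, whereas a wrapping-free map must retain it. The classes considered are those which satisfy one of the following conditions:

- **(A)** $\mathcal F$ is the shape of a body that is not an ellipsoid.
- **(B)** No member of $\mathcal F$ is invariant under all the rotations $R_\theta$ of the $(z_1,z_2)$-plane.

Condition (B) holds for every class of polytopes. For $m=2$, it holds for every class that does not contain the ellipses.

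One result of Smith theory is needed (Bredon, 1972, Chapter III, Section 7). If a cyclic group of prime order $k$ acts on a nonempty compact Hausdorff space whose reduced Čech cohomology with coefficients in $\mathbb Z/k$ vanishes, then the action has a fixed point.

LEMMA 3.1. *If (A) or (B) holds, then there exists $\gamma_0>0$ such that no continuous map $\psi:X\to X$ with $\max_K d_H(\psi(K),K)\leqslant\gamma_0$ is homotopic to a constant.*

*Proof.* It suffices to find a continuous map $\pi$ from $X$ to a finite polyhedron that is not homotopic to a constant. Indeed, $\pi$ is uniformly continuous, and sufficiently close maps into a finite polyhedron are homotopic. Hence $\pi\circ\psi$ is homotopic to $\pi$ when $\gamma_0$ is small.

In case (A), the generating body $K_0$ can be taken in $X$. If $c+SK_0\in X$, then $c=0$ and $SS^T=I$. Thus $X$ is the orbit of $K_0$ under $SO(m)$, which is a closed connected smooth manifold. It is not a point because $K_0$ is not a ball. It is therefore a finite polyhedron of positive dimension with nonzero top homology modulo 2, and $\pi$ can be taken to be the identity.

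In case (B), suppose that for every prime $k$ the rotation $R_{2\pi/k}$ fixes some $K_k\in X$. A limit point of $(K_k)$ is then fixed by every $R_\theta$, contrary to (B). Hence some cyclic group of prime order acts on $X$ without fixed points, and $X$ has a nonzero reduced Čech cohomology class. This class is the pullback of a class on the nerve of a finite open cover, under a canonical map $\pi$ from $X$ to the nerve. This map is not homotopic to a constant. □

The next lemma is the central step. All bodies in $X$ are squeezed simultaneously onto a bent segment, where nesting makes their enclosures coalesce.

LEMMA 3.2. *Let $\mathcal F$ be any class and let $E$ be a nested enclosure map for a bending map $\Phi$. If $\varepsilon>0$ and $z+\varepsilon K\subset D$ for all $K\in X$, then*
$$X\to\mathcal F,\qquad K\mapsto E(z+\varepsilon K),$$
*is homotopic to a constant.*

*Proof.* Choose an orthonormal basis $e_1,\ldots,e_m$ in which the segment of Definition 2.4 is $\Delta=\{q+s\ell e_1:|s|\leqslant1\}$, with $\ell>0$. For $K\in X$ and $\tau\geqslant1$, let
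$$a=\frac{\int_Ky\exp(-\tau y_1)\,dy}{\int_K\exp(-\tau y_1)\,dy},\qquad b=\frac{\int_Ky\exp(\tau y_1)\,dy}{\int_K\exp(\tau y_1)\,dy}.$$
These are interior points of $K$ and depend continuously on $(K,\tau)$. As $\tau\to\infty$, $a_1$ decreases to $\min_Ky_1$ and $b_1$ increases to $\max_Ky_1$. By Dini's theorem, the convergence is uniform on $X$. By monotonicity and compactness, $b_1-a_1$ has a positive lower bound. Define
$$s(y)=\frac{2y_1-a_1-b_1}{b_1-a_1},\qquad
\Psi_{K,\tau}(y)=q+s(y)\,\ell e_1+\frac1\tau\left[y-\frac{a+b}2-s(y)\frac{b-a}2\right].$$
The vector in brackets has first component zero and is uniformly bounded for $y\in K\in X$. The linear part of $\Psi_{K,\tau}$ is lower triangular with positive diagonal, so $K_\tau:=\Psi_{K,\tau}(K)$ belongs to $\mathcal F$. The points $a$ and $b$ are mapped to the endpoints of $\Delta$, and $\max_K|s|\to1$ uniformly. Therefore,
$$\Delta\subset\operatorname{int}K_\tau\qquad\text{and}\qquad\lim_{\tau\to\infty}\max_{K\in X}d_H(K_\tau,\Delta)=0. \tag{3}$$

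Choose $\tau_0$ such that $K_\tau\subset D$ for all $K\in X$ and $\tau\geqslant\tau_0$. For $\sigma\in[0,1]$, the affine map
$$y\mapsto(1-\sigma)(z+\varepsilon y)+\sigma\Psi_{K,\tau_0}(y)$$
has a lower triangular linear part with positive diagonal. It maps $K$ into $D$ because $D$ is convex. Applying $E$ shows that $K\mapsto E(z+\varepsilon K)$ is homotopic to $K\mapsto E(K_{\tau_0})$.

Now let
$$Z=\bigcap\{E(K'):\ K'\in\mathcal F_D,\ \Delta\subset\operatorname{int}K'\}.$$
This compact convex set contains $\Phi(\Delta)$, so it is a body. Let $\eta>0$. By compactness, finitely many of the sets $E(K')$ already have their intersection in $Z+\eta B$. By (3), $K_\tau$ lies in each of the corresponding bodies $K'$ once $\tau$ is large, for all $K\in X$. Since $E$ is nested,
$$Z\subseteq E(K_\tau)\subseteq Z+\eta B.$$
Hence $E(K_\tau)\to Z$ uniformly on $X$, and $Z\in\mathcal F$. Letting $\tau$ run through $[\tau_0,\infty]$ gives a homotopy to the constant $Z$. □

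THEOREM 3.1. *Let $\mathcal F$ satisfy (A) or (B).*

*(i) If $\Phi_{t_1}$ is bending on $D$, then there is no nested bounding flow on $[t_0,t_1]\times D$.*

*(ii) There exists $\gamma>0$, depending only on $\mathcal F$, such that every nested enclosure map for a bending map $\Phi$ satisfies*
$$\liminf_{\varepsilon\to0}\frac{\operatorname{err}(z,\varepsilon)}{\varepsilon}\geqslant\frac{\gamma}{\|\Phi'(z)^{-1}\|}\qquad\forall z\in D.$$

*Proof.* (i) Fix $z\in D$ and a small $\varepsilon$. The maps $K\mapsto N(E_t(z+\varepsilon K))$ form a homotopy of maps $X\to X$. At $t_0$ the map is the identity. At $t_1$ it is homotopic to a constant by Lemma 3.2. This contradicts Lemma 3.1.

(ii) Since $X$ is compact and $N$ is continuous, there exists $\gamma>0$ such that $d_H(N(K'),K)\leqslant\gamma_0$ whenever $K\in X$, $K'\in\mathcal F$ and $d_H(K',K)\leqslant\gamma$. Let
$$\hat E_\varepsilon(K)=\varepsilon^{-1}\Phi'(z)^{-1}\big(E(z+\varepsilon K)-\Phi(z)\big). \tag{4}$$
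By Lemma 3.2, $N\circ\hat E_\varepsilon$ is homotopic to a constant. By Lemma 3.1, some $K\in X$ has $d_H(\hat E_\varepsilon(K),K)>\gamma$. For this $K$,
$$d_H\big(E(z+\varepsilon K),\ \Phi(z)+\varepsilon\Phi'(z)K\big)\geqslant\gamma\varepsilon/\|\Phi'(z)^{-1}\|.$$
The second set is within $o(\varepsilon)$ of $\Phi(z+\varepsilon K)$, uniformly on $X$. □

*Remark 3.1.* Bending was used only to show that $Z$ has interior points. Some such assumption is needed, because for affine $\Phi$ the map $E(K)=\Phi(K)$ is nested and exact. The constant $\gamma$ does not decrease as the nonlinearity or the time step tends to zero.

## 4. Wrapping factor for parallelepipeds

For parallelepipeds, a degree argument makes the loss explicit. Let $\mathcal F$ be the shape of $C=[-1,1]^m$. For $R\in SO(m)$, let $\lambda(R,\varepsilon)$ be the least $\lambda\geqslant0$ such that
$$E(z+\varepsilon RC)\subseteq\Phi(z)+\lambda\varepsilon\,\Phi'(z)RC.$$
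The *wrapping factor* of $E$ at $z$ is
$$W(E,z)=\liminf_{\varepsilon\to0}\ \max_{R\in SO(m)}\lambda(R,\varepsilon).$$
A wrapping-free map has $W(E,z)=1$.

LEMMA 4.1. *Let $M=VU$, where $V$ is orthogonal with $|V_{ij}|\leqslant\beta$, and $U$ is upper triangular with positive diagonal. If $\sigma>0$ and $\sigma C\subseteq c+MC\subseteq\lambda C$, then $\lambda\geqslant\sigma/\beta^2$.*

*Proof.* By symmetry and convexity, $\sigma C\subseteq MC\subseteq\lambda C$. The point $(\sigma/\beta)Ve_k$ lies in $\sigma C$, so $(\sigma/\beta)U^{-1}e_k\in C$. Its $k$th component gives $U_{kk}\geqslant\sigma/\beta$. On the other hand,
$$U_{kk}=\sum_iV_{ik}M_{ik}\leqslant\beta\sum_i|M_{ik}|.$$
Every absolute row sum of $M$ is at most $\lambda$. Summation over $k$ gives $m\sigma/\beta\leqslant\beta m\lambda$. □

THEOREM 4.1. *Let $\Phi$ be bending and let $z\in D$. Every nested enclosure map for $\Phi$ on the parallelepipeds satisfies $W(E,z)\geqslant m/2$. If a Hadamard matrix of order $m$ exists, then $W(E,z)\geqslant m$. In every dimension, some nested enclosure map has $W(E,z)\leqslant m$.*

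*Proof.* Here $X=\{\sqrt3RC:R\in SO(m)\}$. By Lemma 3.2, the map $R\mapsto\hat E_\varepsilon(RC)$ defined by (4) is homotopic to a constant in $\mathcal F$.

The map $(c,S)\mapsto c+SC$ is proper, and its fibres are the orbits of the finite rotation group of the cube, which acts freely. It is therefore a covering of $\mathcal F$. Lifting the homotopy gives
$$\hat E_\varepsilon(RC)=c(R)+S(R)C,$$
where $R\mapsto S(R)$ is continuous and homotopic to a constant $S_0$ among matrices of positive determinant.

Let $O(S)\in SO(m)$ be the orthogonal factor in the Gram–Schmidt factorization of $S$. The map $R\mapsto R^TO(S(R))$ is homotopic to the diffeomorphism $R\mapsto R^TO(S_0)$ of $SO(m)$. It has nonzero degree and is thus onto. Hence, for any $V\in SO(m)$, there exists $R$ such that $R^TS(R)=VU$ with $U$ upper triangular with positive diagonal.

The convex set $\hat E_\varepsilon(RC)$ contains a set within distance $o(1)$ of $RC$, uniformly in $R$. Comparing support functions shows that it contains $\sigma RC$, with $\sigma\to1$ as $\varepsilon\to0$. Therefore,
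$$\sigma C\subseteq R^Tc(R)+VUC\subseteq\lambda(R,\varepsilon)C,$$
and Lemma 4.1 gives $W(E,z)\geqslant1/\max_{i,j}V_{ij}^2$. A normalized Hadamard matrix has $V_{ij}^2=1/m$. In any dimension, the orthogonal matrix
$$V_{jk}=m^{-1/2}\big(\cos(2\pi jk/m)+\sin(2\pi jk/m)\big)$$
has $V_{jk}^2\leqslant2/m$. In either case the determinant can be made positive by changing the sign of a column.

For the last statement, let $E(K)$ be the smallest parallelepiped that contains $\Phi(K)$ and has its edges parallel to the columns of $\Phi'(z)$. This map is continuous and nested. As $\varepsilon\to0$, $\hat E_\varepsilon(RC)$ tends uniformly to the interval hull of $RC$, which lies in $\sqrt m\,C\subseteq mB\subseteq mRC$. □

The last map is the interval hull in a fixed basis. Thus, for $m=2,4,8,12,\ldots$, allowing the basis to move does not improve the worst case of a continuous nested method.

## 5. Nested ellipsoidal enclosures

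For ellipsoids, $X$ is a single point and the obstruction disappears. It is now shown that a nested bounding system does exist in this case.

For $Q\succeq0$, $Q\neq0$, let
$$\mathcal E(c,Q)=c+Q^{1/2}B,\qquad\rho=\sqrt{\operatorname{tr}Q},\qquad h(u)=\sqrt{u^TQu}.$$
The ellipsoid lies in $c+\rho B$ and its support function is $H(u)=c^Tu+h(u)$. In this section, primes on these quantities refer to a second ellipsoid. The bounding system is
$$\dot c=g(t,c),\qquad\dot Q=AQ+QA^T+\kappa Q+\mu\rho^2I,\qquad A=\frac{\partial g}{\partial z}(t,c). \tag{5}$$

*Remark 5.1.* The coefficients are subject to the following assumptions:

- $L$, $\kappa$ and $\mu$ are nonnegative continuous functions of $(t,c,\rho)$, for $\rho>0$, and are locally Lipschitz in $(c,\rho)$.
- Their values at $(t,c,\rho)$ do not exceed those at $(t,c',\rho')$ whenever $|c-c'|+\rho\leqslant\rho'$.
- $L(t,c,\rho)$ bounds the norm of the bilinear map $\partial^2g/\partial z^2(t,z)$ for $z\in c+\rho B$.
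- $\kappa\mu\geqslant L^2\rho^2$.

A suitable $L$ always exists, for example as an increasing function of $|c|+\rho$. One can then take
$$\kappa=L\rho^{\theta},\qquad\mu=L\rho^{2-\theta},\qquad0<\theta\leqslant1. \tag{6}$$

Let $Y(t,s)$ be the transition matrix of $\dot y=Ay$. Variation of constants gives
$$Q(t)=e^{\int_{t_0}^t\kappa}\,Y(t,t_0)Q(t_0)Y(t,t_0)^T+\int_{t_0}^te^{\int_s^t\kappa}\,\mu\rho^2\,Y(t,s)Y(t,s)^T\,ds. \tag{7}$$
Hence $Q$ remains positive semidefinite and nonzero, and it remains positive definite if it starts so.

LEMMA 5.1. *Let $Q,Q'\succ0$, $\mathcal E(c,Q)\subseteq\mathcal E(c',Q')$ and $\delta=c-c'$. Then $|\delta|+\rho\leqslant\rho'$. If also $\delta\neq0$ and $H(u)=H'(u)$ for a unit vector $u$, then at this vector $h'>h$ and*
$$\frac{\rho'^2}{h'}\geqslant\frac{\rho^2}{h}+\frac{|\delta|^2}{h'-h}. \tag{8}$$

*Proof.* If $\delta=0$, then $Q\preceq Q'$ and $\rho\leqslant\rho'$. Let $\delta\neq0$. The inclusion states that $|\xi|^2\leqslant1$ implies $|Q'^{-1/2}(\delta+Q^{1/2}\xi)|^2\leqslant1$. The S-procedure is exact for one strictly feasible quadratic constraint (Boyd et al., 1994). After homogenization, it gives $\lambda\geqslant0$ such that
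$$|Q'^{-1/2}(s\delta+Q^{1/2}\xi)|^2\leqslant(1-\lambda)s^2+\lambda|\xi|^2\qquad\forall s,\xi.$$
Setting $s=0$ and then $\xi=0$ shows that $0<\lambda<1$. Thus the matrix $Q'^{-1/2}\big[\delta/\sqrt{1-\lambda},\ Q^{1/2}/\sqrt\lambda\big]$ has norm at most one. So does its transpose, which means that
$$Q'\succeq\frac Q\lambda+\frac{\delta\delta^T}{1-\lambda}. \tag{9}$$

For $a,b\geqslant0$, one has $a^2/\lambda+b^2/(1-\lambda)\geqslant(a+b)^2$, with equality only if $a=\lambda(a+b)$. The trace of (9) therefore gives
$$\rho'^2\geqslant\frac{\rho^2}\lambda+\frac{|\delta|^2}{1-\lambda}\geqslant(\rho+|\delta|)^2. \tag{10}$$
If $H(u)=H'(u)$, then $h'=h+\delta^Tu$, and (9) gives
$$h'^2\geqslant\frac{h^2}\lambda+\frac{(\delta^Tu)^2}{1-\lambda}\geqslant(h+|\delta^Tu|)^2\geqslant h'^2.$$
Equality holds throughout, so $\lambda=h/h'$. Division of the first inequality in (10) by $h'$ yields (8). □

THEOREM 5.1. *Let the assumptions of Remark 5.1 hold. Let $(c',Q')$ solve (5) on $[t_0,t_1]$, with $Q'(t_0)\succeq0$ nonzero, and let $\mathcal E'(t)=\mathcal E(c'(t),Q'(t))$.*

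*(i) Every solution of (1) that starts in $\mathcal E'(t_0)$ remains in $\mathcal E'(t)$ on $[t_0,t_1]$.*

*(ii) Every solution of (5) whose initial ellipsoid $\mathcal E(t_0)$ lies in $\mathcal E'(t_0)$ exists on $[t_0,t_1]$ and satisfies $\mathcal E(t)\subseteq\mathcal E'(t)$.*

*Proof.* Add $\eta I$, with $\eta>0$, both to $Q'(t_0)$ and to the right-hand side of the equation for $Q'$. For small $\eta$, the perturbed solution exists on $[t_0,t_1]$ and is positive definite. It converges to the original solution as $\eta\to0$. It is therefore enough to prove the inclusions for the perturbed solution, whose initial ellipsoid contains the original one in its interior. In (ii), a further approximation allows $Q(t_0)\succ0$ to be assumed.

Let $g_c(y)=g(t,c)+\frac{\partial g}{\partial z}(t,c)(y-c)$. For a fixed unit vector $u$, system (5) gives
$$\dot H(u)=u^Tg_c(y)+\frac12\left(\kappa h+\frac{\mu\rho^2}h\right), \tag{11}$$
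where $y=c+Qu/h$ is the unique point of the ellipsoid with outer normal $u$. For the perturbed solution, $\eta/(2h')$ is added.

(i) Suppose that $z(t)$ first meets the boundary of $\mathcal E'(t)$ at a point $y$ with normal $u$. At that time, the derivative of $H'(u)-u^Tz$ is nonpositive. However, $|g(t,y)-g_{c'}(y)|\leqslant L'\rho'^2/2$, while
$$\tfrac12\big(\kappa'h'+\mu'\rho'^2/h'\big)\geqslant\rho'\sqrt{\kappa'\mu'}\geqslant L'\rho'^2.$$
The derivative is thus at least $\eta/(2h')>0$, which is a contradiction.

(ii) Consider a first time at which $H(u)=H'(u)$ for some unit vector $u$. At that time $\dot H'(u)-\dot H(u)\leqslant0$ and the ellipsoids are still nested. They share the point $y$ with normal $u$. By Lemma 5.1, $\kappa'\geqslant\kappa$ and $\mu'\geqslant\mu$.

If $\delta=0$, then $h=h'$ and $\rho\leqslant\rho'$, so (11) gives $\dot H'-\dot H\geqslant\eta/(2h')$.

If $\delta\neq0$, let $c_s=c'+s\delta$ for $0\leqslant s\leqslant1$. Then $c_s\in c'+\rho'B$, $|y-c_s|\leqslant\rho'$ and
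$$\frac{d}{ds}g_{c_s}(y)=\frac{\partial^2g}{\partial z^2}(t,c_s)[\delta,\,y-c_s].$$
Hence $|g_c(y)-g_{c'}(y)|\leqslant L'\rho'|\delta|$. From (8) and (11),
$$\begin{aligned}
\dot H'-\dot H-\frac\eta{2h'}&\geqslant-L'\rho'|\delta|+\frac12\left(\kappa'(h'-h)+\frac{\mu'|\delta|^2}{h'-h}\right)\\
&\geqslant\big(\sqrt{\kappa'\mu'}-L'\rho'\big)|\delta|\geqslant0.
\end{aligned}$$
Both cases contradict $\dot H'-\dot H\leqslant0$.

The inclusions thus hold as long as the inner solutions exist. These solutions stay bounded, and (7) keeps $\rho$ away from zero, so they extend to $t_1$. □

*Remark 5.2.* Part (i) needs only $\kappa\mu\geqslant L^2\rho^2/4$. Nesting is obtained by doubling the bound on the Taylor remainder and choosing $\kappa$ and $\mu$ monotone.

THEOREM 5.2. *Let $\kappa$ and $\mu$ be given by (6). Let $c(t_0)$ range over a compact set on which $\Phi_{t_1}$ is defined, and let $\rho_0=\rho(t_0)$. For small $\rho_0$, the solution of (5) exists on $[t_0,t_1]$ and, uniformly in $t$ and in the initial ellipsoid,*
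$$d_H\big(\mathcal E(t),\Phi_t(\mathcal E(t_0))\big)=O\big(\rho_0^{1+\theta}+\rho_0^{2-\theta/2}\big).$$
*If $\theta=1$ and the condition number of $Q(t_0)$ is bounded, then the distance is $O(\rho_0^2)$.*

*Proof.* The centre follows a trajectory of (1). Hence $A$, $Y$ and $Y^{-1}$ are bounded, and so is $L$ while $\rho\leqslant1$. The trace of (5) gives $d\rho^2/dt\leqslant(2\|A\|+\kappa+m\mu)\rho^2$. This proves existence and $\rho=O(\rho_0)$. By (7), with $Y=Y(t,t_0)$,
$$Q(t)=(1+O(\rho_0^\theta))\,YQ(t_0)Y^T+Q_1,\qquad0\preceq Q_1\preceq O(\rho_0^{4-\theta})I.$$
The set $\Phi_t(\mathcal E(t_0))$ is within $O(\rho_0^2)$ of $\mathcal E(c(t),YQ(t_0)Y^T)$. Both claims follow by comparing support functions. The first uses $\sqrt{a+b}-\sqrt a\leqslant\sqrt b$, and the second uses $\sqrt{a+b}-\sqrt a\leqslant b/(2\sqrt a)$. □

*Remark 5.3.* The choice $\theta=2/3$ gives order $5/3$ uniformly over all ellipsoids. For $m\geqslant3$, no ellipsoidal enclosure has a higher uniform order for all systems, nested or not.

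Consider the unit-time flow of $\dot z_3=z_1^2-z_2^2$, with the other variables constant. Apply it to the disc of radius $\varepsilon$ about the origin in the $(z_1,z_2)$-plane. Let an ellipsoid contain the image and lie within distance $\eta$ of it. Its support function is at least $\varepsilon+s\varepsilon^2$ at the four vectors $\pm e_1+se_3$ and $\pm e_2-se_3$, where $s>0$. These vectors sum to zero, so averaging gives
$$(\varepsilon+s\varepsilon^2)^2\leqslant\tfrac12(Q_{11}+Q_{22})+s^2Q_{33}\leqslant(\varepsilon+\eta)^2+s^2(\varepsilon^2+\eta)^2.$$
Taking $s=\varepsilon^3/(\varepsilon^2+\eta)^2$ yields $\varepsilon^6\leqslant(2\varepsilon\eta+\eta^2)(\varepsilon^2+\eta)^2$. This excludes $\eta=o(\varepsilon^{5/3})$.

## 6. Bound improvement in the spatial BB algorithm

The dynamic constraint of Papamichail and Adjiman (2005) is
$$\dot x=f(t,x,p),\qquad x(t_0)=x_0(p),\qquad p\in P=[p^L,p^U]\subset\Re^r,\quad x\in\Re^n. \tag{12}$$
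Here $f$ and $x_0$ are assumed to be continuous together with their first and second derivatives in $(x,p)$. The interval bounds of that work evolve in the space of the states alone, with $P$ as an input. This section shows that the same arrangement is impossible for every shape, and that adjoining the parameters to the states resolves the difficulty.

### 6.1. PARAMETERS AS INPUTS

THEOREM 6.1. *Consider $\dot z=p$ with $p\in[-1,1]^m$. For no body $K_0$ is there an ODE for $(c,S)$, with the regularity stated in Remark 2.1, such that the sets $c+SK_0$ preserve inclusions and enclose the solutions from the initial set for all $p$.*

*Proof.* If $K_0$ is not an ellipsoid, then Remark 2.1 provides a nested bounding flow. The set $Z$ in Lemma 3.2 contains $\Delta+(t_1-t_0)[-1,1]^m$ and is thus a body. The proof of Theorem 3.1(i) gives a contradiction.

Now let $K_0$ be an ellipsoid, which can be taken to be $B$. At $t_0$, the support function moves at the rate
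$$\dot H(u)=\dot c^Tu+u^TFu/(2h(u)),$$
where $F=\dot Q(t_0)$ and $Q=SS^T$. Validity requires $\dot H(u)\geqslant1$ for unit $u$. By continuity, there is a bound $\bar v$ on $\dot H(u)$ for all unit $u$ and all unit balls with centre in $2B$.

Let $K=\mathcal E(0,Q)$ with $Q=\operatorname{diag}(a^2,a^4,\ldots,a^4)$ and $0<a<1$. For unit $u$, let $y=Qu/h(u)$. Since $h(u)\geqslant a^2$, every $z\in K$ satisfies
$$|z-y|^2\leqslant a^2(z-y)^TQ^{-1}(z-y)\leqslant\frac{2a^2}{h(u)}u^T(y-z)\leqslant2u^T(y-z).$$
Thus $K$ lies in the unit ball centred at $y-u$, and touches it with normal $u$. Nesting gives $\dot H(u)\leqslant\bar v$ for $K$. Adding the inequalities for $u$ and $-u$ shows that
$$2|u|h(u)\leqslant u^TFu\leqslant2\bar v|u|h(u)\qquad\forall u\in\Re^m.$$
In particular, $F_{11}\leqslant2\bar va$ and $F_{22}\leqslant2\bar va^2$. Averaging the lower bound over $u=\sqrt a\,e_1\pm e_2$ gives
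$$2a^{3/2}\leqslant aF_{11}+F_{22}\leqslant4\bar va^2,$$
which is false for small $a$. □

### 6.2. PARAMETERS AS STATES

Let $z=(x,p)$ and $m=n+r$. The initial condition in (12) is generated by a preliminary unit of time:
$$g=(x_0(p),0)\ \text{ on }[t_0-1,t_0),\qquad g=(f(t,x,p),0)\ \text{ on }\mathcal I.$$
Let $T=t_f-t_0+1$. For a box $P$ with midpoint $p^M$, let $w=\frac12\sum_j(p_j^U-p_j^L)>0$. Let $\mathcal E_P(t)$ be obtained by solving (5) on the two intervals in succession, with
$$\kappa=1/T,\qquad\mu=TL^2\rho^2,\qquad c(t_0-1)=(0,p^M),\qquad Q(t_0-1)=\operatorname{diag}(0,w^2I_r).$$

THEOREM 6.2. *(i) If $\mathcal E_P$ exists up to $t_f$, then $(x(t,p),p)\in\mathcal E_P(t)$ for all $p\in P$ and $t\in\mathcal I$. For every box $\tilde P\subseteq P$ other than a point, $\mathcal E_{\tilde P}$ also exists and $\mathcal E_{\tilde P}(t)\subseteq\mathcal E_P(t)$.*

*(ii) Let the trajectory $c$ exist up to $t_f$, with $\|Y(t,s)\|\leqslant G$ and $L(t,c(t),1)\leqslant\Lambda$ for $t_0-1\leqslant s\leqslant t\leqslant t_f$. Let $\rho_0=\sqrt r\,w$ satisfy $2eG^2\rho_0^2\leqslant1$ and $2e\sqrt m\,G^2T\Lambda\rho_0<1$. Then $\mathcal E_P$ exists up to $t_f$ and, for $p\in P$ and $t\in\mathcal I$,*
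$$(\hat x,p)\in\mathcal E_P(t)\ \Longrightarrow\ |\hat x-x(t,p)|\leqslant36\,G^4T\Lambda\,\rho_0^2.$$

*Proof.* (i) The initial ellipsoid contains $\{0\}\times P$. For a sub-box,
$$|\tilde p^M-p^M|\leqslant\sum_j|\tilde p^M_j-p_j^M|\leqslant w-\tilde w,$$
so the initial ellipsoids are nested. Theorem 5.1 applies on each of the two intervals.

(ii) While $\rho^2\leqslant2eG^2\rho_0^2$, the integral term in (7), taken from $t_0-1$, is at most $\vartheta^2I$, where
$$\vartheta=2e^{3/2}G^3T\Lambda\rho_0^2.$$
The trace of (7) then gives
$$\rho^2\leqslant eG^2\rho_0^2+m\vartheta^2=eG^2\rho_0^2\big(1+4e^2mG^4T^2\Lambda^2\rho_0^2\big)<2eG^2\rho_0^2.$$
The bound therefore persists up to $t_f$, and the solution exists.

By (7), the difference of two points of $\mathcal E_P(t)$ has the form $Y(t,t_0-1)(0,q)+v$, with $q\in\Re^r$ and $|v|\leqslant2\vartheta$. The parameter component of the first term is $q$. For the points $(\hat x,p)$ and $(x(t,p),p)$, this forces $|q|\leqslant2\vartheta$. Since $G\geqslant1$,
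$$|\hat x-x(t,p)|\leqslant2(G+1)\vartheta\leqslant8e^{3/2}G^4T\Lambda\rho_0^2\leqslant36\,G^4T\Lambda\rho_0^2.\qquad\square$$

*Remark 6.1.* The convex constraints $(\hat x_i,p)\in\mathcal E_P(t_i)$ can be added to relaxation (13) of Papamichail and Adjiman (2005) at every node where $\mathcal E_P$ exists. By part (i), they are valid and become tighter under branching, so the monotonicity of the lower bounds is retained. By part (ii), their error is of second order, with a constant governed by the true transition matrix. In contrast, for the harmonic oscillator with $x(t_0)=p$, $G$ is bounded independently of the horizon while the interval bounds grow like $e^{t-t_0}$.

## 7. Characterization of ellipsoids

COROLLARY 7.1. *Let $\mathcal F$ be the shape of a body $K_0\subset\Re^m$, $m\geqslant2$. The following are equivalent:*

*(a) $K_0$ is an ellipsoid.*

*(b) For every system (1) and every point $z$, there is a nested bounding flow on some $[t_0,t_1]\times D$ with $z\in D$.*

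*(c) System (2) has a nested bounding flow on some $[t_0,t_1]\times D$.*

*(d) For some $t_1>t_0$ and some $D$, the map $\Phi_{t_1}$ of system (2) has a nested enclosure map that is wrapping-free at some point.*

*Proof.* Let (a) hold and use (5) with (6). Let $D$ be the interior of a ball around $z$, and choose $t_1$ such that the solution starting from this ball exists on $[t_0,t_1]$. Theorem 5.1 and continuous dependence on the initial data give (b), and hence (c). Theorem 5.2 gives (d). If (a) fails, then condition (A) holds. Since the flow of (2) is bending, Theorem 3.1 excludes (c) and (d), and hence also (b). □

## 8. Conclusions

The nesting of interval bounds can be combined with freedom from wrapping, but among the affine images of a single body only ellipsoids allow this for all smooth systems. For other shapes, and for polytopes with a bounded number of vertices, continuous nested enclosures of a bending flow have a first-order error around every point. For parallelepipeds, the best possible wrapping factor has been determined within a factor of two in all dimensions, and exactly when a Hadamard matrix exists.

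The obstruction does not cover discontinuous methods, or methods that are nested only for special initial sets. The positive results concern exact solutions of the bounding system, and their preservation by numerical integrators has not been examined.
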